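# Comparing the P⁺-formulation and the Split-Fraction Formulation of the Generalized Pooling Problem without Bound Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized pooling problem (GPP) can be modeled with quality variables (P- and P⁺-formulations) or with split fractions (SF-formulation). Cheng and Li proved that the McCormick relaxation of P⁺ is at least as strong as that of SF when the SF bounds follow four consistency formulas. This paper removes that hypothesis. Let qualities lie in $[0,1]$, and let the two relaxations of a pool be nonempty and share a throughput interval. The distance by which the P⁺ relaxation can leave the SF relaxation then equals, within a factor of five, the largest violation of the SF bounds by an exact operating point. Dominance therefore holds exactly when there is no violation. An exact criterion is also found for the P-formulation at nondegenerate pools with consistent component-flow bounds.

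The estimate extends the comparison to whole branch-and-bound trees. Given valid root bounds, an SF tree whose leaves remain fathomed under perturbations of size $\delta$ yields a P⁺ tree that is larger by a factor of at most $(O(1/\delta))^m$, for $m$ pools of bounded capacity. Explicit networks show that this order is best possible, and that SF can in turn need exponentially many leaves where P⁺ needs one. A strengthening of P⁺ matches, leaf for leaf, every SF tree that does not branch on component flows.

**Keywords:** Pooling problem, Bilinear programming, Branch-and-bound, P-formulation, Split-fraction formulation

## Introduction

In the generalized pooling problem, material moves from sources to demand nodes through pools that may feed one another [1, 2]. All streams leaving a pool must have the same composition, which makes the problem nonconvex. The P-formulation [1] expresses this requirement through the qualities of the pool. The SF-formulation [3] expresses it through the fraction of the pool sent to each outlet. Global solvers relax either model with McCormick inequalities [4] and then branch, so the choice affects both the bounds and the available branchings.

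Much is known about strengthening these models. Commodity-based variants were developed by Alfaki and Haugland [5], Boland et al. [6] and Lotero et al. [7]. Dey et al. [8] and Jalilian and Kocuk [9] convexified the rank-one matrix of commodity flows at a pool. Computational comparisons of the two original models are mixed: Castro [10] obtained better results with split fractions, while the experiments of Cheng and Li [11] mostly favor quality variables.

The closest earlier work is [11]. It introduces the P⁺-formulation, which adds one aggregated bilinear equation for each pool and component. Its main result (Proposition 2 there) says that P⁺ is at least as strong as SF if the SF bounds are computed from the P⁺ bounds by four specific formulas. These formulas need not give the best bounds, and they generally fail once an SF solver branches on a split fraction or a component flow. The result thus leaves open what happens under other bounds, and whether the advantage carries over to the search tree.

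This paper answers both questions.

- Proposition 1 is a two-sided estimate for arbitrary SF bounds, with constants independent of the numbers of outlets and components. It gives a necessary and sufficient condition for dominance at a pool and contains the main result of [11] as a special case.
- Proposition 2 gives the exact condition for the plain P-formulation, at nondegenerate pools with the component-flow bounds of [11].
- Propositions 3 and 4 convert SF trees with valid root bounds into trees that use quality variables. The general conversion needs a margin at the leaves and costs one factor for each pool.
- Proposition 5 shows that this cost is unavoidable, and that P⁺ and SF can each be exponentially better than the other.

Several tools come from earlier work. The choice of split fractions as flow ratios is from [11]. Lemma 1 is a standard fact of reformulation-linearization and disjunctive programming [12, 13, 14]. Treating a tree as a certificate, and using disjoint copies for lower bounds, is familiar in integer programming [15, 16]. Counting the boxes needed to cover near-optimal points is the method of cluster analysis in global optimization [17].

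The next section states the formulations. The three sections after it compare them at a node and then over a tree. A worst-case study and concluding remarks follow.

## Formulations

Let $F_{ij}$ be the total flow on arc $(i,j)$ and $f_{ij,c}$ the flow of component $c\in C$. Let $\mathcal N$ be the set of nonnegative flows satisfying the linear constraints common to all formulations. These are the source compositions, the total and component balances at pools, the quality limits at demand nodes, and the lower and upper bounds on nodes and arcs. The objective is to minimize source costs less demand revenues.

For a pool $b$, put $F_b=\sum_jF_{bj}$ and $f_{b,c}=\sum_jf_{bj,c}$. The formulations add the following equations to $\mathcal N$, for all pools $b$, outlets $j$ and components $c$:

$$
\begin{aligned}
\text{(P):}\quad & f_{bj,c}=F_{bj}\,p_{b,c},\\
\text{(P}^+\text{):}\quad & f_{bj,c}=F_{bj}\,p_{b,c},\qquad f_{b,c}=F_b\,p_{b,c},\\
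\text{(SF):}\quad & f_{bj,c}=f_{b,c}\,x_{bj},\qquad F_{bj}=F_b\,x_{bj},\qquad \textstyle\sum_jx_{bj}=1 .
\end{aligned}
$$

Each relaxation keeps the variable bounds and replaces every product by its McCormick inequalities.

We drop the index $b$ when discussing one pool and use the symbols in Table 1. The norm $\|\cdot\|$ is the $\ell_1$ norm, so $\|v\|$ is the total of a nonnegative vector $v$. All bounds are finite and nonnegative, $x^U_j\le1$, and every pool has positive capacity. Qualities are mass fractions, so $p^U_c\le1$.

**Table 1: Symbols for one pool**

| Symbol | Meaning |
|---|---|
| $\mathbf F=(F_j)_j$, $\mathbf f_c=(f_{j,c})_j$ | Total and component outflows |
| $Y^0=[l,u]$ | Box of bounds on $\mathbf F$ |
| $[L,U]$ | Bounds on the throughput $F_b$ |
| $Y$ | $\{v\in Y^0: L\le\Vert v\Vert\le U\}$ |
| $Q=\prod_c[p^L_c,p^U_c]$ | Box of quality bounds |
| $[f^L_c,f^U_c]$ | SF bounds on $f_{b,c}$ |
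| $X$ | $\{x: x^L\le x\le x^U,\ \Vert x\Vert=1\}$ |
| $K$ | $\{v\ge0: x^L\Vert v\Vert\le v\le x^U\Vert v\Vert\}$ |

If $X\neq\emptyset$, then $K$ is the cone generated by $X$. An *operating point* is a pair $(v,p)\in Y\times Q$, identified with the flows $\mathbf F=v$, $\mathbf f_c=p_cv$. The consistency conditions of [11] are

$$
x^L_j=\frac{l_j}{U}\ \ \text{(b-1)},\qquad x^U_j=\min\Big\{\frac{u_j}{L},1\Big\}\ \ \text{(b-2)},\qquad f^L_c=Lp^L_c\ \ \text{(b-3)},\qquad f^U_c=Up^U_c\ \ \text{(b-4)},
$$

where $x^U_j=1$ if $L=0$.

For a polytope $Z$, let $M(Z,[\alpha,\beta])=\operatorname{conv}\{(y,sy):y\in Z,\ \alpha\le s\le\beta\}$.

**Lemma 1.** *Let $Z=\{y:Hy\le e\}$ be a nonempty polytope. The following are equivalent.*

1. *$(y,z)\in M(Z,[\alpha,\beta])$.*
2. *$y\in Z$, and some $s\in[\alpha,\beta]$ satisfies $H(z-\alpha y)\le(s-\alpha)e$ and $H(\beta y-z)\le(\beta-s)e$.*
3. *$y=(1-q)v+qw$ and $z=(1-q)\alpha v+q\beta w$ for some $v,w\in Z$ and $q\in[0,1]$.*

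*Proof.* The conditions in 2 are linear in $(y,z,s)$ and hold when $y\in Z$ and $z=sy$, so 1 implies 2. Assume 2. If $\alpha<s<\beta$, take

$$q=\frac{s-\alpha}{\beta-\alpha},\qquad w=\frac{z-\alpha y}{s-\alpha},\qquad v=\frac{\beta y-z}{\beta-s}.$$

If $s$ is an endpoint, boundedness of $Z$ forces $z=sy$, and we take $v=w=y$ with $q\in\{0,1\}$. Clearly 3 implies 1. □

For rows of $H$ that bound $y_j$ or $\sum_jy_j$, the inequalities in 2 are the McCormick inequalities for the product of that quantity with $s$. For the equation $\sum_jy_j=1$, they say $s=\sum_jz_j$. Eliminating $p$ and $x$, we find that each relaxation consists of $\mathcal N$ and one of the following *pool sets* for each pool:

$$
\begin{aligned}
R^P&=\{(\mathbf F,\mathbf f):\ \mathbf F\in Y,\ (\mathbf F,\mathbf f_c)\in M(Y^0,[p^L_c,p^U_c])\ \ \forall c\},\\
R^+&=\{(\mathbf F,\mathbf f):\ (\mathbf F,\mathbf f_c)\in M(Y,[p^L_c,p^U_c])\ \ \forall c\},\\
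R^{SF}&=\{(\mathbf F,\mathbf f):\ \exists x,\ (x,\mathbf F)\in M(X,[L,U]),\ (x,\mathbf f_c)\in M(X,[f^L_c,f^U_c])\ \ \forall c\}.
\end{aligned}
$$

Inclusion of the pool sets at every pool implies the corresponding inequality between optimal values. By part 3 of Lemma 1, every $(x,z)\in M(X,[\alpha,\beta])$ with $\alpha\ge0$ satisfies

$$
z\in K,\qquad z-\alpha x\in K,\qquad \beta x-z\in K,\qquad \alpha\le\|z\|\le\beta. \tag{1}
$$

## Strength of the Formulations

Define the distance between $(\mathbf F,\mathbf f)$ and $(\mathbf F',\mathbf f')$ as $\max\{\|\mathbf F-\mathbf F'\|,\ \max_c\|\mathbf f_c-\mathbf f'_c\|\}$. Let $\Delta$ be the largest distance from a point of $R^+$ to the set $R^{SF}$.

To measure violations of the SF bounds, write $a_+=\max\{a,0\}$ and put

$$
\nu(v)=\max\Big\{\sum_j\big(v_j-x^U_j\|v\|\big)_+,\ \sum_j\big(x^L_j\|v\|-v_j\big)_+\Big\},
$$

$$
\rho_x=\max_{v\in Y}\nu(v),\qquad \rho_f=\max_{(v,p)\in Y\times Q}\ \max_c\ \operatorname{dist}\big(p_c\|v\|,[f^L_c,f^U_c]\big).
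$$

We call the SF bounds *valid* if $\rho_x=\rho_f=0$, that is, if they exclude no operating point. Finally, let

$$
\mathcal S_c=\{(x,\,tx,\,tp_cx):\ x\in X,\ t\in[L,U],\ p_c\in[p^L_c,p^U_c],\ tp_c\in[f^L_c,f^U_c]\}.
$$

This is the exact splitter model for one component, with the quality bounds added.

**Proposition 1.** *Let $Y$ be any nonempty polytope in $\{v\ge0:L\le\|v\|\le U\}$. Let the SF bounds be arbitrary, subject to $X\ne\emptyset$ and $f^L_c\le f^U_c$. Then:*

*(a) $\max\{\rho_x,\rho_f\}\le\Delta\le4\rho_x+\rho_f$.*

*(b) $R^+\subseteq R^{SF}$ if and only if the SF bounds are valid.*

*(c) If they are valid, then for each $(\mathbf F,\mathbf f)\in R^+$ a single $x\in X$ satisfies $(x,\mathbf F,\mathbf f_c)\in\operatorname{conv}\mathcal S_c$ for all $c$. Hence dominance persists when SF is strengthened by any convex constraints valid for the sets $\mathcal S_c$.*

The proof uses an elementary rounding step.

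**Lemma 2.** *Let $y\ge0$, and let the box $W=[w^L,w^U]$, with $w^L\ge0$, contain a vector of total $\|y\|$. Suppose that $\sum_j(y_j-w^U_j)_+$ and $\sum_j(w^L_j-y_j)_+$ are both at most $r$. Then some $y'\in W$ has $\|y'\|=\|y\|$ and $\|y'-y\|\le2r$.*

*Proof.* Call the two sums $r_1$ and $r_2$. Clipping $y$ to $W$ moves it by $r_1+r_2$ and changes its total by $r_2-r_1$. Since $\|w^L\|\le\|y\|\le\|w^U\|$, the total can be restored inside $W$ by a further move of $|r_2-r_1|$. The two moves add up to $2\max\{r_1,r_2\}$. □

*Proof of Proposition 1.* We begin with the upper bound. Let $(\mathbf F,\mathbf f)\in R^+$ and $t=\|\mathbf F\|$. For each $c$, let $\alpha_c$ and $\beta_c$ be the points of $[f^L_c,f^U_c]$ nearest to $tp^L_c$ and $tp^U_c$. Since $\mathbf F\in Y$,

$$
|\alpha_c-tp^L_c|\le\rho_f,\qquad|\beta_c-tp^U_c|\le\rho_f. \tag{2}
$$

If $t=0$, all flows vanish and $L=0$. For any $x\in X$, the point $(0,(\alpha_cx)_c)$ is then in $R^{SF}$ and within distance $\rho_f$. So assume $t>0$.

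*Choice of split fractions.* Apply Lemma 2 to $\mathbf F$ and the box $[tx^L,tx^U]$. This gives $x\in X$ with $\|tx-\mathbf F\|\le2\rho_x$. The vectors $tx$ and $\mathbf F$ have equal totals, so

$$
\sum_j(F_j-tx_j)_+=\sum_j(tx_j-F_j)_+\le\rho_x. \tag{3}
$$

The same $x$ will serve all components.

*Decomposition of one component.* Fix $c$. By Lemma 1,

$$\mathbf F=h+g,\qquad \mathbf f_c=p^L_ch+p^U_cg,$$

where $h=(1-q)v$, $g=qw$ and $v,w\in Y$. Since $\nu$ is positively homogeneous, $\nu(h)+\nu(g)\le\rho_x$. Consider the box

$$
W=\big\{y:\ \|g\|x^L\le y\le\|g\|x^U,\ \ \|h\|x^L\le tx-y\le\|h\|x^U\big\}.
$$

It contains $\|g\|x$, because $t=\|g\|+\|h\|$. Its upper bounds are $w^U_j=\min\{\|g\|x^U_j,\ tx_j-\|h\|x^L_j\}$. Using $g=\mathbf F-h$, we get

$$
(g_j-w^U_j)_+\le\big(g_j-\|g\|x^U_j\big)_++\big(\|h\|x^L_j-h_j\big)_++(F_j-tx_j)_+ .
$$

The lower bounds satisfy, in the same way,

$$
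(w^L_j-g_j)_+\le\big(\|g\|x^L_j-g_j\big)_++\big(h_j-\|h\|x^U_j\big)_++(tx_j-F_j)_+ .
$$

By (3), each right-hand side sums over $j$ to at most $\nu(g)+\nu(h)+\rho_x\le2\rho_x$. Lemma 2 gives $g'\in W$ with $\|g'\|=\|g\|$ and $\|g'-g\|\le4\rho_x$.

Put $h'=tx-g'$ and $\lambda=\|g\|/t$. By the definition of $W$, there are $x^-,x^+\in X$ with

$$h'=(1-\lambda)t\,x^-,\qquad g'=\lambda t\,x^+ .$$

If $h'$ or $g'$ is zero, the corresponding vector is taken to be $x$. In all cases $x=(1-\lambda)x^-+\lambda x^+$.

*The nearby SF point.* Define $\mathbf F'=tx$ and $\mathbf f'_c=(1-\lambda)\alpha_cx^-+\lambda\beta_cx^+$. Then $(x,\mathbf F')\in M(X,[L,U])$ and $(x,\mathbf f'_c)\in M(X,[f^L_c,f^U_c])$, so $(\mathbf F',\mathbf f')\in R^{SF}$. By (2), $\mathbf f'_c$ is within $\rho_f$ of $p^L_ch'+p^U_cg'$. Moreover,

$$
p^L_ch'+p^U_cg'-\mathbf f_c=p^L_c(tx-\mathbf F)+(p^U_c-p^L_c)(g'-g).
$$

The norm of this vector is at most $2p^L_c\rho_x+4(p^U_c-p^L_c)\rho_x\le4\rho_x$. This proves the upper bound in (a).

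*The lower bound.* Every operating point $(v,p)$ belongs to $R^+$. Let $(\mathbf F',\mathbf f')\in R^{SF}$. By (1), $\|\mathbf f'_c\|\in[f^L_c,f^U_c]$, which gives $\Delta\ge\rho_f$.

Next let $J'=\{j:v_j>x^U_j\|v\|\}$. Summing these inequalities over $J'$ shows that

$$
\sigma:=\sum_{j\in J'}x^U_j\le1. \tag{4}
$$

The linear function $\ell(y)=\sum_{j\in J'}y_j-\sigma\sum_jy_j$ therefore has coefficients in $[-1,1]$. It is nonpositive on $K$, and $\mathbf F'\in K$ by (1). Hence

$$\sum_j\big(v_j-x^U_j\|v\|\big)_+=\ell(v)\le\ell(v-\mathbf F')\le\|v-\mathbf F'\|.$$

The violated lower bounds are treated in the same way, using $\sum_jx^L_j\le1$ in place of (4). Thus $\Delta\ge\rho_x$. This completes (a), and (b) follows because $R^{SF}$ is closed.

For (c), suppose $\rho_x=\rho_f=0$. The construction then gives $tx=\mathbf F$, $g'=g$, $\alpha_c=tp^L_c$ and $\beta_c=tp^U_c$. So $(x,\mathbf F,\mathbf f_c)$ is a convex combination of $(x^-,tx^-,tp^L_cx^-)$ and $(x^+,tx^+,tp^U_cx^+)$, both of which lie in $\mathcal S_c$. If $t=0$, then $(x,0,0)$ itself lies in $\mathcal S_c$. □

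Bounds given by (b-1)–(b-4) are valid, so part (b) contains the main result of [11]. It also covers strictly tighter SF relaxations. For example, take one component with quality in $[0,1]$, $l=(1,1)$, $u=(2,2)$ and $[L,U]=[2,4]$. Conditions (b-1) and (b-2) give $x_j\in[1/4,1]$, whereas $x_j\in[1/3,2/3]$ is also valid. The point $\mathbf F=(3/2,3/2)$, $\mathbf f=(1/4,3/4)$ lies in $R^{SF}$ under the first bounds. It violates (1) under the second.

Since $Y$ may be any polytope, invalid split-fraction bounds can be absorbed into it. We write P\* for the P⁺-formulation with $Y$ replaced by $Y\cap K$. By Lemma 1, its relaxation adds the constraints $\mathbf F\in K$ and

$$
\mathbf f_c-p^L_c\mathbf F\in K,\qquad p^U_c\mathbf F-\mathbf f_c\in K\qquad\forall c .
$$

These are linear and need no new variables. They are products of ratio bounds with quality bounds, of the kind used for commodity flows in [9]. For P\* we always have $\rho_x=0$. It therefore dominates SF under *any* split-fraction bounds with $X\neq\emptyset$, provided the component-flow bounds are valid.

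## Strength of the P-formulation

For the plain P-formulation, the deciding set is the box $Y^0$ rather than $Y$.

**Proposition 2.** *Assume (b-3), (b-4) and $X\ne\emptyset$. Assume also that $\|l\|<U$, $L<\|u\|$, and $p^L_c<p^U_c$ for some $c$. Then $R^P\subseteq R^{SF}$ if and only if, for every outlet $j$,*

$$
x^L_j\Big(l_j+\sum_{i\ne j}u_i\Big)\le l_j\qquad\text{and}\qquad x^U_j\Big(u_j+\sum_{i\ne j}l_i\Big)\ge u_j. \tag{5}
$$

*Under (b-1) and (b-2), this means that $l_j+\sum_{i\ne j}u_i\le U$ whenever $l_j>0$, and $u_j+\sum_{i\ne j}l_i\ge L$ whenever $u_j>0$.*

*Proof.* Minimizing $v_j-x^L_j\|v\|$ and $x^U_j\|v\|-v_j$ over $Y^0$ shows that (5) is equivalent to $Y^0\subseteq K$.

Suppose $Y^0\subseteq K$, and let $(\mathbf F,\mathbf f)\in R^P$. The upper-bound argument for Proposition 1 uses only that $\mathbf F\in Y$ and that $\nu(v),\nu(w)\le\rho_x$. Here $v,w\in Y^0$, so $\nu(v)=\nu(w)=0$. Also $\rho_f=0$ by (b-3) and (b-4). The argument therefore gives $(\mathbf F,\mathbf f)\in R^{SF}$.

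Conversely, suppose $R^P\subseteq R^{SF}$. If $Y=Y^0$, then (1) applied to operating points gives $Y^0\subseteq K$. Otherwise $\|l\|<L$ or $U<\|u\|$.

Consider the case $\|l\|<L$. Choose $\theta\in(0,1)$ such that $\mathbf F=l+\theta(u-l)$ has total $L$, and put $q=\min\{\theta,1-\theta\}$. For any $w\in Y^0$, the vector $v=(\mathbf F-qw)/(1-q)$ lies in $Y^0$. By Lemma 1, the component flows

$$\mathbf f_c=p^L_c\mathbf F+q(p^U_c-p^L_c)w$$

give a point of $R^P$, and hence of $R^{SF}$. Let $x$ be its vector of split fractions. By (1), $\mathbf F-Lx$ is nonnegative, and its total is zero, so $\mathbf F=Lx$. Applying (1) and (b-3) gives

$$q(p^U_c-p^L_c)w=\mathbf f_c-f^L_cx\in K .$$

Taking $c$ with $p^L_c<p^U_c$ shows that $w\in K$.

If $U<\|u\|$, choose $\mathbf F$ of total $U$ instead, and put $\mathbf f_c=p^U_c\mathbf F-q(p^U_c-p^L_c)w$. Then $\mathbf F=Ux$, and $f^U_cx-\mathbf f_c\in K$ gives $w\in K$.

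The last assertion follows by substituting (b-1) and (b-2) into (5). □

The sufficient conditions in [11] are that all split fractions range over $[0,1]$, or that $Y=Y^0$. Neither holds for $l=(1,1)$, $u=(2,2)$ and $L=U=3$ with consistent bounds, yet (5) does. With $L=U=5/2$ instead, (5) fails, so P does not dominate SF as long as some quality interval has positive length.

## Strength of the Formulations in the Branch-and-Bound Tree

A *tree* starts from the root bounds and repeatedly splits the interval of one factor of a bilinear term.

- A P⁺ tree branches on $F_{bj}$, $F_b$ and $p_{b,c}$.
- An SF tree branches on $x_{bj}$, $F_b$ and $f_{b,c}$.
- A P\* tree may branch as a P⁺ tree does. It may also split into $F_{bj}\le sF_b$ and $F_{bj}\ge sF_b$, which updates the cone $K$. At its root, $K$ is the nonnegative orthant.

A tree *proves $z$ with margin $\delta\ge0$* if the following holds at every leaf: each flow in $\mathcal N$ that is within distance $\delta$ of the leaf's pool set at every pool has cost at least $z$. With $\delta=0$ this is ordinary fathoming, and we just say that the tree *proves $z$*. By compactness, a tree whose leaf relaxations are all infeasible or have value greater than $z$ proves $z$ with some positive margin.

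In this section the root sets $Y$ and $X$ are nonempty, and the root SF bounds are valid, for instance by (b-1)–(b-4). We write $[L_b,U_b]$ for the root throughput interval of pool $b$.

We may assume that $X\neq\emptyset$ at every node of an SF tree. Indeed, if one child has an empty $X$, the other has the same $X$ as its parent. Since $R^{SF}$ depends on the split-fraction bounds only through $X$, that branching can be deleted.

**Proposition 3.** *Let $\eta\ge0$ and $\delta>0$, and suppose an SF tree with $N$ leaves proves $z$ with margin $\eta+\delta$. Then some P⁺ tree proves $z$ with margin $\eta$ and has at most*

$$
N\prod_b\max\Big\{1,\Big\lceil\frac{5(U_b-L_b)}{\delta}\Big\rceil\Big\}
$$

*leaves. If $L_b=U_b$ for all $b$, one may take $\delta=0$, and $N$ leaves suffice.*

*Proof.* Put $\omega=\delta/5$. First branch on each $F_b$ to cut $[L_b,U_b]$ into equal intervals of length at most $\omega$. The stated product counts the resulting nodes. No such branching is needed for a fixed throughput.

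Fix one of these nodes, and let $t_b>0$ be the upper end of its interval for pool $b$. Below this node, replay the SF tree as follows.

| SF branching | P⁺ branching |
|---|---|
| on $x_{bj}$ at $s$ | on $F_{bj}$ at $st_b$ |
| on $f_{b,c}$ at $s$ | on $p_{b,c}$ at $s/t_b$ |
| on $F_b$ at $s$ | on $F_b$ at $s$ |

If a value falls outside the current interval, keep only the nonempty child.

Consider a P⁺ leaf with nonempty pool sets, the corresponding SF leaf, and one pool. Write $t=t_b$. Every operating point $(v,p)$ of the P⁺ leaf has $t-\omega\le\|v\|\le t$, and $\|v\|$ lies in the throughput interval of the SF leaf.

Each remaining bound of the SF leaf comes from the root or from a branching. Root bounds are valid, so $(v,p)$ satisfies them. For bounds that come from a branching, we have respectively

$$
\begin{aligned}
v_j&\ge x^L_jt\ge x^L_j\|v\|, &\qquad v_j&\le x^U_jt\le x^U_j\|v\|+x^U_j\omega,\\
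p_c\|v\|&\ge p_ct-\omega\ge f^L_c-\omega, &\qquad p_c\|v\|&\le p_ct\le f^U_c .
\end{aligned}
$$

The second line gives $\rho_f\le\omega$. The first line and (4) give $\rho_x\le\omega$. Proposition 1 now yields $\Delta\le5\omega=\delta$.

A flow within $\eta$ of the pool sets of the P⁺ leaf is therefore within $\eta+\delta$ of those of the SF leaf. Its cost is at least $z$. □

The factor does not depend on the numbers of outlets or components. For P\*, a natural class of SF trees can be converted at no cost.

**Proposition 4.** *Suppose an SF tree with $N$ leaves proves $z$ with margin $\eta\ge0$ and never branches on a variable $f_{b,c}$. Then some P\* tree with at most $N$ leaves proves $z$ with margin $\eta$.*

*Proof.* Copy the branchings on $F_b$. Replace each branching on $x_{bj}$ at $s$ by the split $F_{bj}\le sF_b$ or $F_{bj}\ge sF_b$. The operating points of each resulting leaf satisfy all bounds of the corresponding SF leaf. Proposition 1(b) applies at every pool of every nonempty leaf. □

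## Worst-Case Study

We now show that the factor in Proposition 3 has the right order, and that the restriction in Proposition 4 is needed.

**Proposition 5.** *There are one-pool networks I, II and III for which the GPP made of $m$ disjoint copies has optimal value $0$ and the following properties. The root bounds are $0\le p_{b,c}\le1$ and (b-1)–(b-4), and $\varepsilon>0$ and $0<\delta<1/4$ are arbitrary.*

*(a) Network I has one component. An SF tree with $2m+1$ leaves, branching only on split fractions, proves $-9m\delta$ with margin $\delta$. Every P⁺ tree proving $-\varepsilon$ has at least $(m/(4\varepsilon))^m$ leaves.*

*(b) Network II has two components. An SF tree with $4m+1$ leaves proves $-9m\delta$ with margin $\delta$. Every P\* tree, and hence every P⁺ tree, proving $-\varepsilon$ has at least $(3m/(32\varepsilon))^m$ leaves.*

*(c) Network III has one component. The root P⁺ relaxation proves $0$. Every SF tree proving $-\varepsilon$ has at least $(m/(8\varepsilon))^m$ leaves.*

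*Proof.* We first give a construction and a counting argument common to all three parts.

*Outlets.* Let $k\in\{1,2\}$ be the number of components. Each outlet $j$ leads to its own demand node, whose total flow is fixed at $12$ and whose component fractions are fixed at $1/3$. That node is also fed by a source $a_{j,c}$ of pure component $c$, for each $c$, and by a source $a_{j,0}$ of solvent, in which all fractions are zero. These feeds must equal

$$
4-f_{j,c}\qquad\text{and}\qquad12-4k-F_j+\sum_cf_{j,c},
$$

respectively. They are nonnegative whenever $0\le f_{j,c}\le F_j\le4$.

Unspecified lower bounds, costs and prices are zero, and unspecified capacities are large. Negative costs are only a convenience, since adding one constant to all costs and prices leaves the objective unchanged.

*Counting.* Suppose one copy has a family of feasible solutions indexed by a planar set $\Omega$. At a node, let $E\subseteq\Omega$ index the solutions that satisfy the node's bounds. Suppose that, whenever $E\ne\emptyset$, the relaxation of that copy has a feasible point of cost at most $-\kappa\operatorname{area}(E)$.

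The sets $E_1\times\dots\times E_m$ belonging to the leaves of a tree cover $\Omega^m$. If the tree proves $-\varepsilon$, each nonempty one has $\kappa\sum_b\operatorname{area}(E_b)\le\varepsilon$. By the arithmetic-geometric mean inequality, its volume is at most $(\varepsilon/(\kappa m))^m$. The number of leaves is therefore at least

$$
\big(\kappa\operatorname{area}(\Omega)\,m/\varepsilon\big)^m. \tag{6}
$$

*(a) Network I.* The pool receives a pure feed in $[1,4]$ and a solvent feed in $[0,4]$. It has two outlets with $1\le F_j\le2$, and $[L,U]=[2,4]$. Write $f_j=f_{j,1}$.

Fix the supplies of $a_{1,1}$ and $a_{2,1}$ at $4$, so that these sources have surpluses $f_1$ and $f_2$. Send the first surplus to a new demand node with fraction fixed at $1/2$. The only other feed of that node is a new solvent source with supply fixed at $4$, which is left with a surplus $4-f_1$. Send this surplus and the surplus $f_2$ to a last demand node, with total fixed at $4$ and no quality limits. These linear constraints amount to $f_1=f_2$.

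Give $a_{1,0}$ cost $-1$ and $a_{2,0}$ cost $1$. The objective is then $F_1-F_2$. It vanishes at every feasible solution, because the pool quality is positive and $f_1=f_2$.

For the SF tree, treat the pools in turn. Branch on $x_1$ at $1/2-\delta$ and $1/2+\delta$, and continue only in the middle interval. This gives $2m+1$ leaves.

At an outer leaf, (1) gives $|f'_1-f'_2|\ge2\delta\|\mathbf f'\|$ on the pool set just branched on. A point within $\delta$ of a flow in $\mathcal N$ has $|f'_1-f'_2|\le\delta$ and $\|\mathbf f'\|\ge1-\delta$. These inequalities are incompatible. At the last leaf, (1) gives $|F'_1-F'_2|\le2\delta\cdot4$ at every pool. Every flow within distance $\delta$ thus costs at least $-9\delta$ for each copy.

For the lower bound, use the solutions with $F_1=F_2=s$ and quality $p$, where $(s,p)\in\Omega=[1,2]\times[1/2,1]$. At a P⁺ node, a nonempty $E$ is a rectangle $[s_0,s_1]\times[\alpha,\beta]$. The set $Y$ contains $(s_0,s_0)$ and $(s_1,s_1)$, so by its form it contains the square $[s_0,s_1]^2$. Put $\lambda=s_1-s_0$, and take the midpoint of the flows of the operating points

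$$
\big((s_0+\lambda\alpha/\beta,\ s_0),\ \beta\big)\qquad\text{and}\qquad\big((s_0,\ s_1),\ \alpha\big).
$$

It has $f_1=f_2$, $\|\mathbf f\|\ge1$ and $0\le\mathbf f\le\mathbf F$, so it extends to a flow in $\mathcal N$. Its cost is $-\lambda(\beta-\alpha)/(2\beta)\le-\operatorname{area}(E)/2$. Apply (6) with $\kappa=1/2$ and $\operatorname{area}(\Omega)=1/2$.

*(b) Network II.* The pool receives exactly one unit of composition $(1/2,1/2)$ and a solvent feed in $[0,1]$. It has two outlets with $0\le F_j\le2$, and $[L,U]=[1,2]$. Give $a_{1,1}$ cost $1$ and $a_{1,2}$ cost $-1$, so the objective is $f_{1,2}-f_{1,1}$. Every feasible solution has $p_1=p_2=1/(2\|\mathbf F\|)$ and cost zero.

For the SF tree, branch on each $f_{b,c}$ at $1/2-2\delta$ and $1/2+2\delta$, and continue in the middle interval. This gives $4m+1$ leaves. Since $\|\mathbf f_c\|=1/2$ on $\mathcal N$, no flow is within $\delta$ of an outer leaf. At the last leaf, (1) gives $|f'_{1,c}-x_1/2|\le2\delta$ for both components. Every flow within distance $\delta$ thus costs at least $-6\delta$ for each copy.

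For the lower bound, index the solutions by $\mathbf F\in\Omega=\{v\ge0:1\le\|v\|\le2\}$, which has area $3/2$. At a P\* node, $E$ is compact and convex. Let $[t_0,t_1]$ be the range of $\|v\|$ on $E$, and let $t$ be its midpoint. Let $v$ and $w$ be the ends of the chord of $E$ at total $t$, with $\lambda=v_1-w_1\ge0$. Chord length is concave in the total, so $\operatorname{area}(E)\le\lambda(t_1-t_0)$. Put

$$
\bar p=\frac1{2t},\qquad\gamma=\frac1{2t}-\frac1{2t_1}=\frac{t_1-t_0}{4tt_1}\ge\frac{t_1-t_0}{16}.
$$

By convexity of $1/t$, the values $\bar p\pm\gamma$ lie in $[1/(2t_1),1/(2t_0)]$, and hence in both quality intervals of the node. Take the midpoint of the flows of the operating points

$$\big(v,(\bar p+\gamma,\ \bar p-\gamma)\big)\qquad\text{and}\qquad\big(w,(\bar p-\gamma,\ \bar p+\gamma)\big).$$

It has $\|\mathbf f_1\|=\|\mathbf f_2\|=1/2$ and extends to a flow in $\mathcal N$. Its cost is $-\gamma\lambda\le-\operatorname{area}(E)/16$. Apply (6) with $\kappa=1/16$.

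*(c) Network III.* The pool receives a pure feed and a solvent feed, each in $[0,4]$. It has three outlets with $F_1=F_2=1$ and $1\le F_3\le2$, and $[L,U]=[3,4]$. Give $a_{1,1}$ cost $1$ and $a_{2,1}$ cost $-1$, so the objective is $f_2-f_1$. Part 3 of Lemma 1 shows that $f_1=f_2$ on $R^+$. The root P⁺ relaxation therefore has value zero.

Consider the solutions with $x=(s,s,1-2s)$, $F_b=1/s$ and $f_{b,1}=\varphi$, where $(s,\varphi)\in\Omega=[1/4,1/3]\times[0,3]$. At an SF node, a nonempty $E$ is a rectangle $[s_0,s_1]\times[\varphi_0,\varphi_1]$. The set $X$ then contains

$$x'=(s_1,s_0,1-s_0-s_1)\qquad\text{and}\qquad x''=(s_0,s_1,1-s_0-s_1).$$

The throughput interval of the node contains $t=2/(s_0+s_1)$. Put

$$
x=\frac{x'+x''}2,\qquad\mathbf F=tx=(1,1,t-2),\qquad\mathbf f=\frac{\varphi_1x'+\varphi_0x''}2 .
$$

This point lies in $R^{SF}$. It satisfies $0\le\mathbf f\le3x\le\mathbf F$, so it extends to a flow in $\mathcal N$. Its cost is $-\operatorname{area}(E)/2$. Apply (6) with $\kappa=1/2$ and $\operatorname{area}(\Omega)=1/4$. □

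Taking $\varepsilon=9m\delta$ in (a), every P⁺ tree has at least $(36\delta)^{-m}$ leaves. Since $2m+1\le3^m$, any conversion must lose a factor of at least $(108\delta)^{-m}$ on this instance. Proposition 3 loses at most $\lceil10/\delta\rceil^m$. On the same instance, Proposition 4 gives a P\* tree with at most $2m+1$ leaves, so P\* can be exponentially better than P⁺.

The points constructed in (a) and (b) are midpoints of two operating points. Those lower bounds therefore remain true if each pool set is replaced by the exact convex hull of the node's operating points.

## Concluding Remarks

At a pool, the P⁺ relaxation is contained in the SF relaxation exactly when the SF bounds exclude no operating point. When they do exclude some, the largest violation determines the failure of containment within a factor of five (Proposition 1). The plain P-formulation has a similar criterion under the assumptions of Proposition 2.

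Over a whole tree with valid root bounds, P⁺ can reproduce any SF certificate with margin $\delta$ at the cost of one factor of order $1/\delta$ for each pool of bounded, variable throughput. This cost is unavoidable in the worst case (Propositions 3 and 5). The P\* relaxation removes it for trees that branch only on split fractions and throughputs (Proposition 4).

These results concern the smallest certificates that each formulation admits. We have made no computational study, and the results do not predict the running time of a particular branching rule. The constants have not been optimized.

## Literature Cited

[1] C. A. Haverly, Studies of the behavior of recursion for the pooling problem, ACM SIGMAP Bulletin 25 (1978) 19–28.

[2] C. Audet, J. Brimberg, P. Hansen, S. Le Digabel, N. Mladenović, Pooling problem: Alternate formulations and solution methods, Management Science 50 (2004) 761–776.

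[3] I. Quesada, I. E. Grossmann, Global optimization of bilinear process networks with multicomponent flows, Computers & Chemical Engineering 19 (1995) 1219–1242.

[4] G. P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, Mathematical Programming 10 (1976) 147–175.

[5] M. Alfaki, D. Haugland, A multi-commodity flow formulation for the generalized pooling problem, Journal of Global Optimization 56 (2013) 917–937.

[6] N. Boland, T. Kalinowski, F. Rigterink, New multi-commodity flow formulations for the pooling problem, Journal of Global Optimization 66 (2016) 669–710.

[7] I. Lotero, F. Trespalacios, I. E. Grossmann, D. J. Papageorgiou, M.-S. Cheon, An MILP-MINLP decomposition method for the global optimization of a source based model of the multiperiod blending problem, Computers & Chemical Engineering 87 (2016) 13–35.

[8] S. S. Dey, B. Kocuk, A. Santana, A study of rank-one sets with linear side constraints and application to the pooling problem, arXiv:1902.00739 (2019).

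[9] M. Jalilian, B. Kocuk, Improved rank-one-based relaxations and bound tightening techniques for the pooling problem, arXiv:2306.10810 (2023).

[10] P. M. Castro, New MINLP formulation for the multiperiod pooling problem, AIChE Journal 61 (2015) 3728–3738.

[11] X. Cheng, X. Li, On the P-formulation and the Split-Fraction-Formulation for the Generalized Pooling Problem, Department of Chemical Engineering, Queen's University.

[12] H. D. Sherali, A. Alameddine, A new reformulation-linearization technique for bilinear programming problems, Journal of Global Optimization 2 (1992) 379–410.

[13] M. Tawarmalani, N. V. Sahinidis, Convexification and Global Optimization in Continuous and Mixed-Integer Nonlinear Programming, Kluwer, 2002.

[14] A. Gupte, S. Ahmed, S. S. Dey, M. S. Cheon, Relaxations and discretizations for the pooling problem, Journal of Global Optimization 67 (2017) 631–669.

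[15] A. Basu, M. Conforti, M. Di Summa, H. Jiang, Complexity of branch-and-bound and cutting planes in mixed-integer optimization, arXiv:2003.05023 (2020).

[16] S. S. Dey, Y. Dubey, M. Molinaro, Lower bounds on the size of general branch-and-bound trees, arXiv:2103.09807 (2021).

[17] K. Du, R. B. Kearfott, The cluster problem in multivariate global optimization, Journal of Global Optimization 5 (1994) 253–265.
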